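\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\title{Tower-Type Incubation Periods in Social Norm Diffusion\\ across Critical Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the norm diffusion model of Wang, Cianfanelli, Como and Mei, a population starting at distance $\varepsilon$ from extinction can incubate for time $\Omega(\varepsilon^{-1/2})$ before the norm breaks out. We study $n$ copies of this model, coupled so that persuasion crosses communities while mobilization stays local. We construct networks whose incubation period is at least a tower of $2^{\Omega(n)}$ exponentials of $1/\varepsilon$, and we show that predicting the outbreak is PSPACE-hard. The construction works on a whole box of initial conditions, but it uses critical communities, whose mobilization and fatigue rates are exactly equal. Criticality is necessary: a fixed network without it incubates for time $O(\varepsilon^{-1}\ln(1/\varepsilon))$, and the exponent $1$ is optimal. If there are $m\ge1$ critical communities, each converting faster than it mobilizes, and the weights avoid finitely many hyperplanes, then the worst-case tower height is exactly $m-1$.
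\end{abstract}

\section{Introduction}
\subsection{Background}
A new social norm may look defeated shortly before it prevails. Wang, Cianfanelli, Como and Mei \cite{WCCM} explain this with a planar system in which advocates convert non-supporters, mobilize silent supporters, and tire. Converts join silently, so support can accumulate while advocacy fades. For initial states at distance of order $\varepsilon$ above the boundary between extinction and outbreak, they prove a lower bound of order $\varepsilon^{-1/2}$ on the quiet phase \cite[Theorem~5.3]{WCCM}. They propose networks as a next step.

We ask how large this lower bound can become when several such populations interact. We keep the advocacy equation of every community unchanged, and only let its non-supporters hear advocates from elsewhere. This describes a society in which arguments travel widely, but people speak up only when those around them do.

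\subsection{Literature Review}
The closest work is \cite{WCCM}. Resurgence after a long quiet period also occurs in the SIRI reinfection model, both in one population \cite{PDL} and on strongly connected networks \cite{PL}. There, too, the delay diverges as the initial state approaches the threshold. Long residence near disease-free states is studied through transient centers in \cite{PM}. We know of no earlier lower bound for the model of \cite{WCCM}, or for a network version of it, that exceeds the order $\varepsilon^{-1/2}$.

Our construction makes the continuous dynamics run a discrete threshold rule, in the sense of \cite{Gra}. The plan of embedding a binary counter to obtain long transients is borrowed from \v{S}\'ima and Orponen, who obtained exponential transients and polynomial-space computation in continuous-time Hopfield networks \cite{SO1,SO2}. Our encoding of Boolean maps is the dual-rail minterm construction of asynchronous circuit design \cite{SS}. For irreversible discrete threshold contagion, predicting the final size is P-complete \cite{EGGS}. General polynomial differential equations can grow arbitrarily fast \cite{BP}. Here, however, the form of the equations is prescribed, the flow preserves order, and support never decreases. What has to be found is a way to use the same community many times.

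\subsection{Statement of Contribution}
Let $T^*(\varepsilon)$ be the longest incubation period among initial states whose outbreak survives every perturbation of size $\varepsilon$. Write $\exp^{(h)}$ for the $h$-fold iterated exponential. A community is \emph{critical} if its mobilization and fatigue rates coincide.

First, for every $N\ge1$ we construct a network of $16N+5$ communities with
\[
T^*(\varepsilon)\ \ge\ \exp^{(2^N)}(1/\varepsilon)
\]
for all $\varepsilon$ below an absolute constant (Theorem~\ref{thm:main}). Each community hears at most three others. In all communities but one, the conversion, mobilization and fatigue rates all equal $1$. The construction also shows that predicting the outbreak is PSPACE-hard, even with a constant margin in the initial state (Corollary~\ref{cor:pspace}).

Second, we prove upper bounds that identify the source of this behavior (Theorem~\ref{thm:upper}). For a fixed network without critical communities, $T^*(\varepsilon)=O(\varepsilon^{-1}\ln(1/\varepsilon))$. With $m\ge1$ critical communities, all converting faster than they mobilize, and under a non-resonance condition on the weights, $T^*(\varepsilon)\le\exp^{(m-1)}(\varepsilon^{-O(1)})$.

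Third, we show that neither the exponent $1$ nor the height $m-1$ can be lowered (Proposition~\ref{prop:sharp}). We do not prove an upper bound for arbitrary networks with critical communities.

\subsection{Organization}
Section~\ref{sec:model} defines the model, and Section~\ref{sec:basic} collects its basic properties. Section~\ref{sec:relay} shows how critical communities execute a threshold rule. Section~\ref{sec:beh} contains the bounds on the incubation period, and Section~\ref{sec:concl} concludes. Two computations are deferred to the appendices.

\section{Model Set-up and Notations}\label{sec:model}
In community $i\in\{1,\dots,n\}$, let $x_i$ be the fraction of supporters and $y_i$ the fraction of vocal advocates. The state $z=(x,y)$ lies in $\Omega=\{0\le y_i\le x_i\le1\text{ for all }i\}$ and evolves by
\begin{equation}\label{eq:model}
\begin{cases}
\dot x_i=(1-x_i)\big(y_i+\sum_jw_{ij}y_j\big),\\
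\dot y_i=\beta_i(x_i-y_i)y_i-\gamma_iy_i .
\end{cases}
\end{equation}
Here $\beta_i>0$ is the mobilization rate and $\gamma_i>0$ the fatigue rate. The weights satisfy $w_{ij}\ge0$ and $w_{ii}=0$, and we say that $i$ \emph{hears} $j$ if $w_{ij}>0$. The internal conversion rate is $1$. For $n=1$ this is the model of \cite{WCCM}.

\begin{definition}
Community $i$ is subcritical, critical or supercritical if $\beta_i<\gamma_i$, $\beta_i=\gamma_i$ or $\beta_i>\gamma_i$, respectively. In the last case, put $y_i^*=1-\gamma_i/\beta_i$. The network is \emph{non-resonant}, with gap $\eta\in(0,1]$, if
\[
\Big|\sum_{j\in S}\frac{w_{kj}}{\beta_j}-1\Big|\ge\eta
\]
for every critical $k$ and every set $S$ of critical communities.
\end{definition}

Having some positive gap excludes only finitely many hyperplanes of weights.

\begin{definition}
The \emph{incubation period} of an initial state $z$ is
\[
T(z)=\inf\{t_0\ge0:\text{ some supercritical $i$ has }y_i(t)\ge y_i^*/2\text{ for all }t\ge t_0\}.
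\]
An \emph{outbreak} occurs if $T(z)<\infty$. The state $z$ is \emph{$\varepsilon$-robust} if an outbreak occurs from every $\tilde z\in\Omega$ with $\|\tilde z-z\|_\infty\le\varepsilon$. We let $T^*(\varepsilon)$ be the supremum of $T$ over the $\varepsilon$-robust states, or $0$ if there are none.
\end{definition}

For one supercritical community, \cite[Theorem~5.3]{WCCM} gives $T^*(\varepsilon)\ge c\,\varepsilon^{-1/2}$. Throughout, we use the variables
\[
s_i=1-x_i,\qquad u_i(t)=\exp\Big(\beta_i\int_0^ty_i\Big),\qquad v_i=\dot u_i=\beta_iy_iu_i,\qquad P_i=\prod_ju_j^{w_{ij}/\beta_j}.
\]
Thus $u_i$ measures the advocacy that community $i$ has produced, and $P_i$ the persuasion it has received from outside. Both start at $1$ and are non-decreasing.

\section{Basic Properties: Comparison and Outbreak Criteria}\label{sec:basic}
We begin with the identities on which all later estimates rest.

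\begin{proposition}\label{prop:basic}
The set $\Omega$ is positively invariant, each $s_i$ is non-increasing, and the flow preserves the componentwise order. Moreover,
\begin{equation}\label{eq:sv}
s_i=\frac{s_i(0)}{u_i^{1/\beta_i}P_i},\qquad \dot v_i=(\beta_ix_i-\gamma_i)v_i .
\end{equation}
If $k$ is critical, then $v_k$ is non-increasing, $y_k(t)\le1/(\beta_kt)$, and
\begin{equation}\label{eq:decay}
v_k(t)=v_k(0)\exp\Big(-\beta_k\int_0^ts_k\Big)\le v_k(0)\,e^{-\beta_kts_k(t)} .
\end{equation}
If $\beta_k=\gamma_k=1$, then also
\begin{equation}\label{eq:inv}
v_k(t)=v_k(t_0)-s_k(0)\int_{t_0}^t\frac{d\ln u_k}{P_k}.
\end{equation}
\end{proposition}

\begin{proof}
The equations for $s_i$ and $y_i$ preserve their signs, and $\frac{d}{dt}(x_i-y_i)\ge-\beta_iy_i(x_i-y_i)$. This gives invariance and $\dot s_i\le0$. On the invariant cube $(0,1)^{2n}$ the off-diagonal entries of the Jacobian are non-negative. By Kamke's theorem \cite[Chapter~3]{Smith}, ordered initial states in the cube have ordered solutions. This extends to its closure by continuity.

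Identities \eqref{eq:sv} follow by differentiation. For critical $k$ we have $\dot v_k=-\beta_ks_kv_k$ and $\dot y_k\le-\beta_ky_k^2$, which give the next three claims. If $\beta_k=\gamma_k=1$, then $\dot v_k=-s_k(0)\dot u_k/(u_kP_k)$, which is \eqref{eq:inv}.
\end{proof}

For an isolated community, \eqref{eq:inv} expresses the conservation of the logarithmic invariant $H_1$ of \cite{WCCM}, with $\gamma=1$. The next lemma tells us when an outbreak does and does not take place.

\begin{lemma}\label{lem:out}
\begin{enumerate}
\item[(i)] Let $i$ be supercritical with $y_i(0)>0$. If $u_i(t_0)^{1/\beta_i}P_i(t_0)\ge4/y_i^*$, then $T\le C\big(t_0+\ln(1/y_i(0))\big)$, where $C$ depends only on $\beta_i$ and $\gamma_i$.
\item[(ii)] Let $o$ be the only supercritical community, with $\beta_o=2$, $\gamma_o=1$, $s_o(0)\ge7/8$ and $y_o(0)\le1/100$. If $P_o(t_0)\le5/4$, then $y_o(t)\le y_o(0)e^{-t/3}$ on $[0,t_0]$, and $T\ge t_0$.
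\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $y_i(t_0)\ge y_i(0)e^{-\gamma_it_0}$. After $t_0$ we have $s_i\le y_i^*/4$, so $\dot y_i=\beta_i(y_i^*-s_i-y_i)y_i\ge\beta_iy_i^*y_i/4$ whenever $y_i\le y_i^*/2$. Hence $y_i$ is at least $y_i^*/2$ from the stated time on.

(ii) As long as $t\le t_0$ and $s_o\ge2/3$, we have $v_o\le2y_o(0)e^{-t/3}$. Then $u_o\le1.06$ and $s_o\ge\frac78\cdot\frac45\cdot1.06^{-1/2}>\frac23$. These bounds therefore hold on all of $[0,t_0]$. Finally, $y_o\le v_o/2$.
\end{proof}

\section{Threshold Dynamics on Tower Time Scales}\label{sec:relay}
The idea of this section is the following. By \eqref{eq:decay}, a community with $\beta=\gamma=1$ that receives no help until time $t_1$ needs a time exponential in $t_1$ to be heard again. By \eqref{eq:inv}, help that stops at time $t_2$ sustains it only for a time exponential in a power of $t_2$. Thus both ends of a period of activity are exponentiated as it passes to the next community. Since the period does end, the community can be used again.

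\begin{definition}
Let $M\ge1$. An \emph{$(\eta,M)$-relay} is a network with $\beta_k=\gamma_k=1$ and $\sum_jw_{kj}\le M$ for all $k$, with gap $\eta$, whose communities are partitioned into four layers $V_0,\dots,V_3$ so that members of $V_{g+1}$ hear only members of $V_g$. Layer indices are read modulo $4$. Given a set of \emph{seeds} $S_0\subseteq V_0$, define for all $g\ge0$
\[
S_{g+1}=\Big\{k\in V_{g+1}:\ \sum_{j\in S_g}w_{kj}>1\Big\}.
\]
An initial state is \emph{$R$-admissible} if, for all $k$,
\[
y_k(0)\in\Big[\frac1{2R},\frac1R\Big],\qquad
s_k(0)\in\begin{cases}[R^{-3},2R^{-3}]&k\in S_0,\\ [1/4,1/2]&k\notin S_0.\end{cases}
\]
\end{definition}

We call $k$ \emph{silent} on an interval if $v_k(t)\le t^{-2}$ there. While $k$ is silent after time $t_0$, the quantity $u_k$ grows by at most $1/t_0$.

\begin{lemma}\label{lem:silent}
For every $\kappa\in(0,1/4]$ there is $t_*\ge2$ with the following property. Let $\beta_k=\gamma_k=1$ and $t_*\le t_0\le t_1$. If
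\[
u_k(t_0)P_k(t)\le s_k(0)\,t^{1-2\kappa}\qquad\text{for all }t\in[t_0,t_1],
\]
then $k$ is silent on $[t_0,\exp(t_1^\kappa)]$.
\end{lemma}

\begin{proof}
As long as $t\in[t_0,t_1]$ and $u_k(t)\le2u_k(t_0)$, we have $ts_k(t)\ge t^{2\kappa}/2$. For large $t_*$, \eqref{eq:decay} gives $v_k(t)\le\exp(-2t^\kappa)\le t^{-2}$. Hence $u_k(t)\le u_k(t_0)+1/t_0<2u_k(t_0)$, so the estimate holds up to $t_1$. For $t_1\le t\le\exp(t_1^\kappa)$ we then have $v_k(t)\le v_k(t_1)\le\exp(-2t_1^\kappa)\le t^{-2}$.
\end{proof}

The next theorem says that a relay performs one step of the threshold rule each time that $t$ is exponentiated, and does so forever.

\begin{theorem}\label{thm:relay}
There is $R_0=R_0(\eta,M)$ such that the following holds for every $(\eta,M)$-relay, every set of seeds, every $R\ge R_0$ and every $R$-admissible initial state. Put $E_g=\exp^{(g)}(R)$.
\begin{enumerate}
\item[(i)] If $k\in S_g$, then $y_k(t)\ge t^{-3/2}$ and $u_k(t)\ge t^{1/2}$ at $t=E_{g+1}$.
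\item[(ii)] If $k\in V_g\setminus S_g$, then $y_k(t)\le t^{-2}$ at $t=E_{g+1}$.
\item[(iii)] If $h\ge1$ and $k\notin S_0\cup\dots\cup S_{h-1}$, then $u_k(E_{h-1})\le1+2/\sqrt R$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each inequality below that needs $R$ to be large compares two fixed functions of a single quantity that is at least $\sqrt R$. Hence $R_0$ depends neither on $g$ nor on the size of the network. Put $\kappa=\eta/4$ and
\[
a_0=R,\quad a_{g+1}=\exp(a_g^\kappa),\qquad b_0=4R,\quad b_{g+1}=\exp(2b_g/\eta).
\]
Both sequences increase, and induction on $g$ gives
\begin{equation}\label{eq:scales}
a_g\le E_g\le E_g^{2/\kappa}\le a_{g+1},\qquad E_g\le b_g\le E_{g+1}^{1/2}.
\end{equation}
Since $v_k\le1/R$, we have $u_k(t)\le1+t/R$. In particular, $u_k(t)\le t$ for $t\ge2$.

\medskip\noindent\emph{Step 1: activation.} We claim that
\begin{equation}\label{eq:fire}
v_k(b_{g+1}^4)\ge1/b_g\qquad\text{for all }k\in S_g .
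\end{equation}
For $g=0$, identity \eqref{eq:inv} and $P_k\ge1$ give
\[
v_k(b_1^4)\ge\frac1{2R}-\frac2{R^3}\ln b_1^4=\frac1{2R}-\frac{64}{\eta R^2}\ge\frac1{4R}.
\]
Assume \eqref{eq:fire} for $g$. Let $k\in S_{g+1}$ and $t_0=b_{g+1}^4$. On $[0,t_0]$ every $j\in S_g$ has $u_j\ge1+t/b_g$, so $P_k\ge(1+t/b_g)^{1+\eta}$. Therefore $\int_0^{t_0}s_k\le b_g/\eta$. Since $e^{b_g/\eta}\ge4R$,
\[
v_k(t_0)\ge\frac{e^{-b_g/\eta}}{2R}\ge\frac2{b_{g+1}} .
\]
After $t_0$ we have $P_k\ge t_0/b_g$, so \eqref{eq:inv} yields
\[
v_k(b_{g+2}^4)\ge\frac2{b_{g+1}}-\frac{b_g}{t_0}\ln b_{g+2}^4=\frac2{b_{g+1}}-\frac{8b_g}{\eta\,b_{g+1}^3}\ge\frac1{b_{g+1}} .
\]

\medskip\noindent\emph{Step 2: earlier activity has ended.} We claim that
\begin{equation}\label{eq:reset}
u_j(a_g)\le(\ln a_g)^{1/(2M)}\qquad\text{for all }j\in V_g .
\end{equation}
First note that
\begin{equation}\label{eq:s0}
1/s_k(0)\le(\ln a_g)^{1/4}\qquad\text{for all }g\ge0,\ k\in V_{g+1}.
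\end{equation}
Indeed, the left side is at most $4$ unless $k$ is a seed. For a seed it is at most $R^3$, and $g\ge3$, so that $\ln a_g\ge e^R$.

Claim \eqref{eq:reset} holds for $g=0$ because $u_j(R)\le2$. Assume it for $g$, and let $k\in V_{g+1}$. Then $P_k(a_g)\le(\ln a_g)^{1/2}$. Since $0\le v_k\le1$, identity \eqref{eq:inv} with $t_0=0$ gives
\[
\ln u_k(a_g)\le P_k(a_g)/s_k(0)\le(\ln a_g)^{3/4}.
\]
Consequently $u_k(a_g)P_k(a_g)/s_k(0)\le a_g^{1-2\kappa}$. By Lemma~\ref{lem:silent} with $t_0=t_1=a_g$, community $k$ is silent on $[a_g,a_{g+1}]$. Thus
\[
u_k(a_{g+1})\le\exp\big((\ln a_g)^{3/4}\big)+1\le a_g^{\kappa/(2M)}=(\ln a_{g+1})^{1/(2M)}.
\]

\medskip\noindent\emph{Step 3: the first round.} If $k$ is silent on $(0,t]$, then
\begin{equation}\label{eq:small}
u_k(t)\le1+\int_0^\infty\min\{R^{-1},r^{-2}\}\,dr=1+2/\sqrt R .
\end{equation}
We claim that, for $g=1,2,3,4$, every $k\in V_g\setminus S_0$ is silent on $(0,a_g]$. All $j\in V_{g-1}$ satisfy $u_j(a_{g-1})\le2$. For $g=1$ this was noted above. For $g>1$ it follows from the case $g-1$ and \eqref{eq:small}, as $V_{g-1}$ contains no seed. Hence $u_k(\sqrt R)P_k(t)/s_k(0)\le2^{M+3}$ for $t\le a_{g-1}$, and Lemma~\ref{lem:silent} gives silence on $[\sqrt R,a_g]$. Silence on $(0,\sqrt R]$ follows from $v_k\le1/R$.

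\medskip\noindent\emph{Step 4: no false activation.} We claim that every $k\in V_g\setminus S_g$ is silent on $[a_g,a_{g+4}]$. For $g=0$ this follows from the last case of Step~3. Assume it for $g$, and let $k\in V_{g+1}\setminus S_{g+1}$ and $t\in[a_{g+1},a_{g+4}]$.

For $j\in V_g\setminus S_g$, the hypothesis and \eqref{eq:reset} give $u_j(t)\le u_j(a_g)+1\le\ln t$. For $j\in S_g$ we use $u_j(t)\le t$ and $\sum_{j\in S_g}w_{kj}\le1-\eta$. Together with \eqref{eq:reset} and \eqref{eq:s0}, this yields
\[
u_k(a_{g+1})P_k(t)/s_k(0)\le t^{1-\eta}(\ln t)^{M+2}\le t^{1-2\kappa}.
\]
By Lemma~\ref{lem:silent}, $k$ is silent on $[a_{g+1},a_{g+5}]$, as claimed.

\medskip\noindent\emph{Step 5: conclusion.} Let $t=E_{g+1}$. For $k\in S_g$, \eqref{eq:scales} and \eqref{eq:fire} give $v_k\ge t^{-1/2}$ on $[0,t]$. Since $u_k(t)\le t$ and $y_k=v_k/u_k$, item (i) follows. Item (ii) follows from Step~4, since $y_k\le v_k$ and $a_g\le t\le a_{g+2}$.

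For (iii), let $g\ge h$ be the least index with $k\in V_g$. Then $k$ lies in none of $S_0,\dots,S_{g-1}$, so Steps~3 and~4 show that $k$ is silent on $(0,a_g]$. Since $a_g\ge E_{h-1}$, we conclude by \eqref{eq:small}.
\end{proof}

\section{Asymptotic and Transient Behavior}\label{sec:beh}
We now attach one supercritical community to a relay, so that the outbreak reports the result of a computation. We then bound the incubation period from above in two regimes where this is impossible.

\subsection{Lower Bounds}
A \emph{Boolean system} consists of a map $F:\{0,1\}^L\to\{0,1\}^L$, an initial word $\omega$, and a target variable that equals $0$ in $\omega$. Each component of $F$ is given as a function of a pair of distinct variables. Let $q$ be the number of pairs used. Let $r_*\in\{1,2,\dots,\infty\}$ be the first $r$ for which the target equals $1$ in $F^r(\omega)$.

\begin{proposition}\label{prop:encode}
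There is an absolute constant $R_1$ with the following property. For every Boolean system there is a non-resonant network of $4L+8q+1$ communities, with weights in $\{0,\frac23,\frac43\}$, and for every $R\ge R_1$ there is a box in $\Omega$ with all sides at least $R^{-3}$, such that for every initial state in the box:
\begin{enumerate}
\item[(i)] if $r_*=\infty$, then $T=\infty$;
\item[(ii)] if $h=2r_*<\infty$, then $\exp^{(h-1)}(R)\le T\le\exp^{(h+2)}(R)$, and $\max_iy_i(t)\le1/t$ for $0<t\le\exp^{(h-1)}(R)$.
\end{enumerate}
One community has $(\beta,\gamma)=(2,1)$, and all others have $\beta=\gamma=1$.
\end{proposition}

\begin{proof}
Each of $V_0$ and $V_2$ contains a community $(i,a)$ for every variable $i$ and value $a\in\{0,1\}$. Each of $V_1$ and $V_3$ contains a community for every pair used and each of the four assignments to that pair.

An assignment hears its two values in the preceding layer, each with weight $2/3$. A community $(i,a)$ hears, with weight $4/3$, those assignments to the pair of $F_i$ in the preceding layer for which $F_i=a$. All subset sums of a row are multiples of $2/3$, so this is a $(1/3,6)$-relay. Take $S_0=\{(i,\omega_i):1\le i\le L\}\subseteq V_0$. By induction, $S_{2r}$ consists of the values taken in $F^r(\omega)$, and $S_{2r+1}$ of the assignments that agree with $F^r(\omega)$.

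Add a community $o$ with $(\beta_o,\gamma_o)=(2,1)$ that nobody hears. It hears the two copies of $(\text{target},1)$, each with weight $2/3$. The box consists of the $R$-admissible states of the relay, together with $s_o(0)\in[7/8,15/16]$ and $y_o(0)\in[1/(2R),1/R]$.

For every integer $1\le h\le2r_*$, Theorem~\ref{thm:relay}(iii) gives $P_o(E_{h-1})\le(1+2/\sqrt R)^{4/3}\le5/4$. By Lemma~\ref{lem:out}(ii), $T\ge E_{h-1}$, and $y_o\le1/t$ up to time $E_{h-1}$. The other communities satisfy $y_k\le1/t$ at all times. This proves everything except the upper bound on $T$. If $h=2r_*<\infty$, Theorem~\ref{thm:relay}(i) gives $P_o(E_{h+1})\ge E_{h+1}^{1/3}\ge8$. Then Lemma~\ref{lem:out}(i) gives $T\le C(E_{h+1}+\ln(2R))\le E_{h+2}$.
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $\varepsilon_0>0$ such that, for every $N\ge1$, some non-resonant network of $16N+5$ communities satisfies
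\[
T^*(\varepsilon)\ge\exp^{(2^N)}(1/\varepsilon)\qquad\text{for all }0<\varepsilon\le\varepsilon_0 .
\]
Each community hears at most three others. One has $(\beta,\gamma)=(2,1)$, and the rest have $\beta=\gamma=1$.
\end{theorem}

\begin{proof}
Consider the binary counter with digits $d_1,\dots,d_N$, carries $c_0,\dots,c_N$, and update
\[
c_0\mapsto c_0,\qquad d_i\mapsto d_i\oplus c_{i-1},\qquad c_i\mapsto d_i\wedge c_{i-1}\qquad(1\le i\le N).
\]
It has $L=2N+1$ variables and uses the $q=N$ pairs $(d_i,c_{i-1})$. No component is constant, so no community hears more than three others. Start with $c_0=1$ and all other variables $0$, and let $c_N$ be the target.

The carry $c_i$ equals $1$ exactly one step after every second occurrence of $c_{i-1}=1$. By induction on $i$, it equals $1$ exactly at the times $j2^i+i-1$ with $j\ge1$. Hence $h=2r_*=2(2^N+N-1)\ge2^N+2$.

Apply Proposition~\ref{prop:encode} with $R=(2\varepsilon)^{-1/3}$. The center of the box is $\varepsilon$-robust. Since $e^R\ge1/\varepsilon$ for small $\varepsilon$, its incubation period is at least $\exp^{(h-2)}(1/\varepsilon)$.
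\end{proof}

\begin{corollary}\label{cor:pspace}
Given rational parameters and a rational initial state of \eqref{eq:model}, it is PSPACE-hard to decide whether an outbreak occurs. This holds under the promise that all states within some absolute constant distance of the given one have the same answer.
\end{corollary}

\begin{proof}
Take a polynomial-space machine, an input, and an acceptance bit that is initially $0$. One step of the machine is computed by a polynomial-size layered circuit of fan-in two and some depth $d$. Make each gate a variable and identify the output level with the input level. Initialize levels $0,\dots,d-1$ with their values on the initial configuration.

After $r$ updates, level $0$ holds configuration number $\lceil r/d\rceil$. With the acceptance bit as target, $r_*<\infty$ if and only if the machine accepts. The network of Proposition~\ref{prop:encode} is built in polynomial time. Take the center of the box for a fixed integer $R\ge R_1$.
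\end{proof}

\subsection{Upper Bounds}
From now on the network is fixed and $\varepsilon$ is small. The letters $c$ and $C$ denote positive constants that depend only on the network. We compare the solution from $z$ with the solution from the lowered state
\[
\tilde x_j(0)=\max\{x_j(0)-\varepsilon,0\},\qquad\tilde y_j(0)=\max\{y_j(0)-\varepsilon,0\},
\]
which lies in $\Omega$. Tildes refer to this second solution. Let $J=\{j:y_j(0)>\varepsilon\}$, so that $\tilde y_j\equiv0$ for $j\notin J$. By Proposition~\ref{prop:basic}, we have $\tilde y\le y$, $\tilde u\le u$ and $\tilde v\le v$. For $j\in J$ we have $\tilde s_j(0)=s_j(0)+\varepsilon\le1$, so \eqref{eq:sv} gives
\begin{equation}\label{eq:margin}
\tilde s_j(0)\ge\varepsilon,\qquad s_j(t)\le(1-\varepsilon)\tilde s_j(t)\quad\text{for all }t\ge0 .
\end{equation}

The following lemma is where $\beta<1$ differs from $\beta=1$. If such a critical community produces much advocacy in the lowered solution, then its activity in the original solution never ends.

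\begin{lemma}\label{lem:ignite}
If $k\in J$ and $\beta_k=\gamma_k=\beta<1$, then
\[
\tilde u_k(t)\le(2/\varepsilon)^{2\beta/(1-\beta)}+2t\,v_k(\infty)\qquad\text{for all }t\ge0 .
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:ignite}.
\end{proof}

\begin{theorem}\label{thm:upper}
Fix a network with $m$ critical communities. For all sufficiently small $\varepsilon$:
\begin{enumerate}
\item[(i)] if $m=0$, then $T^*(\varepsilon)\le C\varepsilon^{-1}\ln(1/\varepsilon)$;
\item[(ii)] if $m\ge1$, the network is non-resonant, and $\beta_k<1$ for every critical $k$, then $T^*(\varepsilon)\le\exp^{(m-1)}(\varepsilon^{-C})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $z$ be $\varepsilon$-robust. Let $\tau$ be the first time at which $\tilde s_i\le y_i^*$ for some supercritical $i\in J$, and fix such an $i$. This time is finite. Otherwise every supercritical $j$ would satisfy $\dot{\tilde y}_j\le-\beta_j\tilde y_j^2$ forever, and the lowered solution would have no outbreak. Put $Q_j(t)=\int_{\min\{t,\tau\}}^\tau\tilde y_j$. By \eqref{eq:model} and \eqref{eq:margin},
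\begin{equation}\label{eq:target}
s_i(t)\le(1-\varepsilon)\,y_i^*\exp\Big(Q_i(t)+\sum_jw_{ij}Q_j(t)\Big).
\end{equation}

We first show that
\begin{equation}\label{eq:tail}
Q_j(t)\le C/(1+t)\qquad\text{for every non-critical }j .
\end{equation}
For subcritical $j$, use $\tilde y_j\le e^{-(\gamma_j-\beta_j)t}$. Now let $j\in J$ be supercritical and $t<\tau$. On $[0,\tau]$ we have $\tilde s_j\ge y_j^*$ and $-\dot{\tilde s}_j\ge y_j^*\tilde y_j$, so $\tilde s_j-y_j^*\ge y_j^*Q_j$. Hence $Q_j\le1/y_j^*$ and $\dot{\tilde y}_j\le\beta_jy_j^*Q_j\dot Q_j$. Integration over $[t,\tau]$ gives $-\dot Q_j=\tilde y_j\ge\beta_jy_j^*Q_j^2/2$, which implies \eqref{eq:tail}.

\medskip
(i) By \eqref{eq:sv}, \eqref{eq:target} and \eqref{eq:tail}, we have $\dot v_i/v_i=\beta_i(y_i^*-s_i)\ge c\varepsilon-C/(1+t)$. Therefore
\[
u_i(t)\ge v_i(t)/\beta_i\ge\varepsilon\,e^{c\varepsilon t}(1+t)^{-C}.
\]
Lemma~\ref{lem:out}(i) now applies with $t_0=O(\varepsilon^{-1}\ln(1/\varepsilon))$.

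\medskip
(ii) Let $\eta$ be the gap. Put $B_1=\varepsilon^{-\ell}$, with a constant $\ell\ge2$ chosen below, and $B_{p+1}=\exp(B_p^2)$. Let $J_c$ be the set of critical members of $J$, and define
\[
I_1=\{k\in J_c:v_k(\infty)\ge1/B_1\},\qquad
I_{p+1}=I_p\cup\Big\{k\in J_c:\sum_{j\in I_p}\frac{w_{kj}}{\beta_j}>1\Big\}.
\]
Either all these sets are empty, or they increase at most $m-1$ times. So $I=I_m$ equals $I_{m+1}$.

We claim that $v_k(\infty)\ge1/B_p$ for $k\in I_p$. Suppose that this holds for $p$, and let $k\in I_{p+1}\setminus I_p$. Then $s_k\le(1+t/B_p)^{-1-\eta}$, and \eqref{eq:decay} gives $v_k(\infty)\ge\beta_k\varepsilon e^{-B_p/\eta}\ge1/B_{p+1}$. This proves the claim.

Next consider $O=J_c\setminus I$. By Lemma~\ref{lem:ignite} there is $U=\varepsilon^{-C}$, independent of $\ell$, such that $\tilde u_k(B_1)\le U$ for all $k\in O$. Let $t\in[B_1,\tau]$, and suppose that $\tilde u_k(t)\le U+1$ for all $k\in O$. Non-critical communities have $\tilde u_j(t)\le C$ by \eqref{eq:tail}. Members of $I$ have $\tilde u_j(t)\le1+t$, and $\sum_{j\in I}w_{kj}/\beta_j\le1-\eta$ for $k\in O$. Thus \eqref{eq:sv} and \eqref{eq:margin} give
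\[
t\,\tilde s_k(t)\ge\varepsilon^{C}t^{\eta}\qquad(k\in O),
\]
again with $C$ independent of $\ell$. Choose $\ell$ so that the right side is at least $t^{\eta/2}$ for $t\ge B_1$. Then \eqref{eq:decay} gives $\tilde v_k(t)\le t^{-2}$, so $\tilde u_k(t)\le U+1/B_1$. The supposition therefore persists up to $\tau$, and
\begin{equation}\label{eq:tail2}
Q_k(B_1)\le C/B_1\qquad(k\in O).
\end{equation}
If $\tau\le B_1$, then \eqref{eq:tail2} is trivial.

If $i$ hears some $j\in I$, then $P_i\ge(t/B_m)^{w_{ij}/\beta_j}$, and Lemma~\ref{lem:out}(i) gives $T\le CB_m$. Otherwise, \eqref{eq:target}, \eqref{eq:tail} and \eqref{eq:tail2} give $s_i(B_1)\le(1-\varepsilon/2)y_i^*$. Then
\[
u_i(t)\ge\varepsilon\exp\big(-\gamma_iB_1+c\varepsilon(t-B_1)\big)\qquad(t\ge B_1),
\]
and the same lemma gives $T\le CB_1/\varepsilon$. In both cases $T\le B_m^3$. Since $B_{p+1}^3\le\exp(B_p^3)$, we conclude that $T\le\exp^{(m-1)}(\varepsilon^{-3\ell})$.
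\end{proof}

The exponent in (i) and the height in (ii) are best possible.

\begin{proposition}\label{prop:sharp}
\begin{enumerate}
\item[(i)] For every $\delta>0$, some network of two supercritical communities has $T^*(\varepsilon)\ge\varepsilon^{-1+\delta}$ for all small $\varepsilon$.
\item[(ii)] For every $m\ge1$, some network of $m+1$ communities satisfies the hypotheses of Theorem~\ref{thm:upper}(ii) and has $T^*(\varepsilon)\ge\exp^{(m-1)}\big(1/(256\varepsilon)\big)$ for all small $\varepsilon$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

\section{Conclusion}\label{sec:concl}
When communities are coupled through persuasion, the lower bound $\varepsilon^{-1/2}$ of \cite{WCCM} can be raised to a tower whose height is exponential in their number. Without critical communities, it can be raised to $\varepsilon^{-1+\delta}$ for any $\delta>0$, but not beyond $\varepsilon^{-1}\ln(1/\varepsilon)$.

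The towers tolerate errors in the initial state, but the construction needs exact rates and local mobilization. They also involve fractions of advocates far below one person in any real population. They should therefore be read as limits on what can be proved or computed about the deterministic model, rather than as forecasts.

The main open question is an upper bound for arbitrary networks. We do not know whether the height is always at most $2^{\mathrm{poly}(n)}$, or even whether it is bounded in terms of $n$.

\appendix
\section{Proof of Lemma \ref{lem:ignite}}\label{app:ignite}
We drop the index $k$. Let $t_0\in[0,\infty]$ be the first time at which $2\beta s\le(1-\beta)y$. On $[0,t_0)$ we have $\beta s>(1-\beta)\tilde y/2>0$. On this interval put
\[
D=\ln(\tilde s/s)+\ln(y/\tilde y),
\]
so that $D(0)\ge-\ln(1-\varepsilon)$ by \eqref{eq:margin}. The terms coming from other communities contribute non-negatively to $\dot D$. Using the arithmetic--geometric mean inequality in the last step,
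\[
\dot D\ge\beta(\tilde s-s)+(1-\beta)(y-\tilde y)\ge\frac{1-\beta}2\,\tilde y\Big(\frac{\tilde s}s+\frac y{\tilde y}-2\Big)\ge(1-\beta)\,\tilde y\,(e^{D/2}-1).
\]
It follows that
\[
(1-\beta)\int_0^{t_0}\tilde y\le\int_{-\ln(1-\varepsilon)}^\infty\frac{dD}{e^{D/2}-1}=-2\ln\big(1-\sqrt{1-\varepsilon}\big)\le2\ln\frac2\varepsilon .
\]
Thus $\tilde u\le(2/\varepsilon)^{2\beta/(1-\beta)}$ up to time $t_0$, which proves the lemma if $t_0=\infty$.

Otherwise, \eqref{eq:sv} gives $s\le s(t_0)(u/u(t_0))^{-1/\beta}$ after $t_0$. Since $\dot v=-\beta s\dot u$,
\[
v(t_0)-v(\infty)\le\frac{\beta^2}{1-\beta}\,s(t_0)u(t_0)\le\frac\beta2\,y(t_0)u(t_0)=\frac{v(t_0)}2 .
\]
Hence $\tilde v\le v\le2v(\infty)$ after $t_0$, and integration completes the proof. \qed

\section{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}
(i) Take $\beta_1=\beta_2=2$, $\gamma_1=\gamma_2=1$, $w_{12}=0$ and $w_{21}=w>\max\{30,15/\delta\}$. Put $\xi=1-1/(2s_1)$. The quantity $\xi^2-y_1/(2s_1^2)$ is conserved; it equals $1-H_2/2$ in the notation of \cite{WCCM}. If its value is $\mu^2$ with $0<\mu<\xi(0)$, then
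\[
\dot\xi=-s_1(\xi^2-\mu^2),\qquad\xi\downarrow\mu,\qquad P_2=\Big(\frac{1-\xi}{1-\xi(0)}\Big)^w .
\]
Choose the initial state by setting
\[
\xi(0)=\frac1{4w},\quad\mu=\varepsilon^{15/w},\quad y_2(0)=2\varepsilon,\quad s_2(0)=\frac{1-\Delta}2P_2(\infty),\quad\text{where }\Delta=\frac{K\varepsilon}\mu
\]
and $K$ is a large constant. Since $P_2(\infty)\le4/3$ and $y_1(0)\le2\xi(0)^2$, this state lies in $\Omega$.

We have $\varepsilon=o(\mu^2)$. A perturbation of size $\varepsilon$ therefore changes $\mu$, and hence $s_2(0)/P_2(\infty)$, by $O(\varepsilon/\mu)$, with a constant independent of $K$. For large $K$, every perturbed solution has $s_2(\infty)<1/2$ and $y_2(0)>0$. Then $u_2\to\infty$ by \eqref{eq:sv}, and Lemma~\ref{lem:out}(i) gives an outbreak. So the chosen state is $\varepsilon$-robust.

To bound its incubation period, put $\zeta=\xi-\mu$. Then $\frac d{dt}\zeta^{-1}\le1+2\mu\zeta^{-1}$, so $\zeta\ge e^{-2}/(8w+t)$ for $t\le1/\mu$. Also $P_2(\infty)/P_2\ge1+w\zeta$. As long as $u_2\le1+\Delta$,
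\[
\dot v_2/v_2=1-2s_2\le1-(1-2\Delta)(1+w\zeta)\le2\Delta-w\zeta/2 .
\]
If in addition $t\le1/\Delta$, then, since $2e^2<15$,
\[
v_2(t)\le4e^2\varepsilon\Big(1+\frac{\min\{t,1/\mu\}}{8w}\Big)^{-w/15}\le C\varepsilon\big((1+t)^{-2}+\varepsilon\big).
\]
This gives $u_2-1\le C\varepsilon<\Delta$, so the estimate holds up to $t=1/\Delta$. At that time $y_2=O(\varepsilon)$. Since $y_1\to0$, we obtain $T\ge1/\Delta\ge\varepsilon^{-1+\delta}$.

\medskip
(ii) Take communities $1,\dots,m$ with $\beta=\gamma=1/2$, and a community $o$ with $(\beta_o,\gamma_o)=(2,1)$. The non-zero weights are $w_{k,k-1}=1$ for $2\le k\le m$, and $w_{om}=1/8$. This network has gap $1$. Let $s_1(0)=0$, $s_k(0)=1/2$ for $2\le k\le m$, and $s_o(0)=7/8$. Let every community start with $y=3\varepsilon$.

After any perturbation of size $\varepsilon$, all $y_j(0)$ are positive and $s_1(0)\le y_1(0)/2$. The last display of Appendix~\ref{app:ignite}, with $t_0=0$, gives $v_1(\infty)>0$. If $v_{k-1}(\infty)>0$, then $s_k\le u_{k-1}^{-2}$ is integrable, so $v_k(\infty)>0$. Hence $P_o\to\infty$, and the chosen state is $\varepsilon$-robust.

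Put $t_1=1/(2\varepsilon)$ and $t_k=\exp(t_{k-1}/64)$. We claim that $u_k(t_k)\le2$. This holds for $k=1$ because $v_1\le3\varepsilon/2$. Assume it for $k-1$. On $[0,t_{k-1}]$, as long as $u_k\le2$, we have $s_k\ge1/32$, so $v_k\le\frac32\varepsilon e^{-t/64}$ and $u_k\le1+96\varepsilon$. These bounds therefore hold up to $t_{k-1}$. Afterwards $v_k\le\frac32\varepsilon/t_k$, so $u_k(t_k)\le1+98\varepsilon\le2$.

It follows that $P_o(t_m)\le2^{1/4}<5/4$, and Lemma~\ref{lem:out}(ii) gives $T\ge t_m$. Finally, $t_k/128\ge\exp(t_{k-1}/128)$ for small $\varepsilon$, so $t_m\ge\exp^{(m-1)}\big(1/(256\varepsilon)\big)$. \qed

\end{document}
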